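# The Largest Gain from Approximate Balance: Sharp Bounds in the Gaussian Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Weights that balance covariates approximately can be much more accurate in simulations than weights that balance them exactly. We determine how large such a gain can be when the loss at other parameter values is limited. We estimate a population mean from $r$ respondents with $K$ Gaussian covariates, $4\le K\le r/2$, under a Gaussian linear outcome model. The population covariate means are known and all other parameters are unknown. The benchmark is exact balance with weights of minimum variance, which may be negative. Suppose an estimator's mean squared error may never exceed the benchmark's by more than a fraction $\varepsilon\in[0,1/2]$, and let $z=\varepsilon+K/r$. We show that the largest relative gain at any prespecified parameter has order $\{z\log(e/z)\}^{1/2}$. The largest gain that persists within one standard error of that parameter has order $z^{1/2}$. The bounds hold in finite samples with absolute constants, whatever the covariate overlap. For $\varepsilon=0$, the second order is attained by minimal weights with outcome-dependent tolerances, applied to residuals from the prespecified regression.

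## 1 Introduction

### 1.1 Exact and approximate covariate balance

Many weighting methods make the covariate means of a sample equal to those of a target population (Deville and Särndal, 1992; Hainmueller, 2012). Others tolerate some imbalance in return for less variable weights (Zubizarreta, 2015). Wang and Zubizarreta (2020) study both kinds under the name *minimal weights*. They relate the tolerances to shrinkage estimation, give conditions for semiparametric efficiency, and propose a tuning algorithm. In their simulations with poor overlap, approximate balance can halve the root mean squared error.

Efficiency theory does not measure this advantage, since it assigns the same limit to exact and approximate balance. A simulation measures it at a few parameter values, and a gain there may be offset by losses elsewhere. We therefore ask how far any estimator can improve on exact balance at one parameter if it must do nearly as well at all others.

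### 1.2 The size of the gain and related results

We answer this question up to absolute constants in a Gaussian linear model with $r$ respondents and $4\le K\le r/2$ covariates. Allow a relative loss of at most $\varepsilon\le1/2$, and require the gain to persist within $L\le1$ standard errors of a prespecified parameter. The largest relative reduction in mean squared error then has order

$$
z^{1/2}\min\left\{L^{-1},\ \log^{1/2}(e/z)\right\},\qquad z=\varepsilon+K/r. \tag{1}
$$

Thus sampling variation in $K$ covariates is worth as much as permission to lose a fraction $K/r$ elsewhere. The resulting gain is at least of the order of the square root of that fraction.

Two lines of work are closest. The first uses random covariates to improve on least squares. Brown (1990) showed that the estimated intercept is inadmissible when two or more Gaussian covariates have known mean zero. Spiess (2017) constructed an unbiased improvement for the effect of a randomized treatment. Both results assume balance in expectation, whereas our respondents may differ from the target by an arbitrary unknown amount. Our main concern is the best possible size of an improvement. Unbiased estimators gain at most $(K+2)/r$ in our model. For fixed $K$ and $\varepsilon=0$, (1) gives the much larger pointwise order $(\log r/r)^{1/2}$.

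The second line trades maximum risk against risk at a point or submodel (Hodges and Lehmann, 1952; Bickel, 1983, 1984; Armstrong, Kline and Sun, 2024). For a scalar target in a normal location experiment, every gain requires a loss. The part of (1) driven by $\varepsilon$ belongs to this classical problem, and we claim no priority for it. Our contribution is the sharp dependence on $K/r$, including the case in which no loss is allowed.

## 2 A decision-theoretic view of approximate balance

We observe covariates $X_i\in\mathbb R^K$ and outcomes $Y_i$ for $r$ respondents. The covariates are centered at their known means in the target population.

**Assumption 1.**

1. The pairs $(X_i,Y_i)$ are independent, with $X_i\sim N_K(\mu,\Sigma)$ and $Y_i\mid X_i\sim N(\alpha+X_i^\top\beta,\sigma^2)$.
2. The parameter $\vartheta=(\alpha,\beta,\sigma,\mu,\Sigma)$ is unknown, and is restricted only by $\sigma>0$ and $\Sigma\succ0$.
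3. The dimensions satisfy $4\le K\le r/2$.

If outcomes are missing at random, the same regression holds in the target population, whose mean outcome is then $\alpha$. The distance $\Delta=(\mu^\top\Sigma^{-1}\mu)^{1/2}$ measures lack of overlap. We write $R(\vartheta)=E_\vartheta(\hat Y-\alpha)^2$ for the risk of an estimator $\hat Y$.

Let $1,B_1,\dots,B_K$ be a basis of the affine functions. The minimal weights for the variance criterion solve

$$
\min_w\sum_i(w_i-1/r)^2\quad\text{subject to}\quad\sum_iw_i=1,\quad\Big|\sum_iw_iB_j(X_i)-B_j(0)\Big|\le\delta_j\quad(j\le K). \tag{2}
$$

Exact balance, $\delta=0$, gives the least squares intercept. Its risk is

$$
R_0(\vartheta)=\frac{\sigma^2}{r}\,\frac{r-2+r\Delta^2}{r-K-2}.
$$

Fix a parameter $\vartheta_0$ before seeing the data. Let $\mathcal N_L(\vartheta_0)$ contain the parameters that share its $(\sigma,\mu,\Sigma)$ and satisfy

$$
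r\,E\{\alpha-\alpha_0+X_i^\top(\beta-\beta_0)\}^2\le L^2\sigma^2 .
$$

This is a ball of radius $L$ standard errors, and $\mathcal N_0(\vartheta_0)=\{\vartheta_0\}$. The largest gain is

$$
\Gamma(\vartheta_0,\varepsilon,L)=\sup_{\hat Y}\ \inf_{\vartheta\in\mathcal N_L(\vartheta_0)}\left\{1-\frac{R(\vartheta)}{R_0(\vartheta)}\right\},
$$

where the supremum is over all estimators with $R\le(1+\varepsilon)R_0$ at every parameter.

Weights that ignore the outcomes gain nothing under this constraint. Their risk is

$$
E\Big\{\alpha\Big(\sum_iw_i-1\Big)+\beta^\top\sum_iw_iX_i\Big\}^2+\sigma^2E\|w\|^2 .
$$

It is bounded in $(\alpha,\beta)$ only if the weights sum to one and balance exactly almost surely, in which case $R\ge R_0$. Any gain must therefore use the outcomes in another way, for example to choose the tolerances.

## 3 Sharp bounds on the gain

Throughout, $c$ and $C$ are positive absolute constants whose values may change. Put $\rho=(K+2)/r$ and $z=\varepsilon+K/r$, and read $1/0$ as infinity. We begin with the limit that applies to every estimator.

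**Theorem 1.** *Under Assumption 1, for every $\vartheta_0$ and $0\le\varepsilon\le1/2$,*

1. *$\Gamma(\vartheta_0,\varepsilon,L)\le\rho+2(\varepsilon+\rho)^{1/2}/L$ for every $L>0$;*
2. *$\Gamma(\vartheta_0,\varepsilon,L)\le C\{z\log(e/z)\}^{1/2}$ for every $L\ge0$.*

Appendix A gives the proof. Following Hodges and Lehmann (1951), we use the information inequality to show that the bias along a least favorable line is $O(z^{1/2})$ standard errors. The gain is then controlled by how quickly the bias can change.

Our main result is that these orders are attained.

**Theorem 2.** *Under Assumption 1, for every $\vartheta_0$, $0\le\varepsilon\le1/2$ and $0\le L\le1$,*

$$
\Gamma(\vartheta_0,\varepsilon,L)\ge c\,z^{1/2}\min\left\{L^{-1},\ \log^{1/2}(e/z)\right\}.
$$

*Consequently $\Gamma$ has the order (1), uniformly in $r$, $K$, $\vartheta_0$, $\varepsilon$ and $L$ in these ranges.*

The proof occupies Appendices B to D and has two steps. The first constructs a one-sided correction to exact balance that never increases risk, although its size near $\vartheta_0$ is of order $(K/r)^{1/2}$ standard errors. The correction is paid for by the tendency of a sample canonical correlation to stay away from zero. Switching it on across one standard error produces a gain of the same order.

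The second step concentrates the change in bias on a shorter interval. It uses a signed kernel whose Gaussian convolution is nonnegative and sharply peaked. This supplies the logarithm, even though $\sigma$ is unknown.

The proof of Theorem 1 keeps $(\sigma,\mu,\Sigma)$ fixed. Hence knowing the noise level and the respondents' covariate distribution would not change the order of the largest gain.

## 4 Practical considerations

### 4.1 Minimal weights attain the optimal order over one standard error

The first step of the construction is a rule for choosing $\delta$ in (2). Put $n=r-1$, $k=K-1$, and

$$
\omega=\frac{\sqrt k}{n},\qquad k_*=k-2-\frac{\sqrt k}{4},\qquad \ell_*=\frac{k_*}{n+2-k_*}.
$$

Let $J$ be the standard Cauchy distribution function. Define

$$
\psi(\ell)=\min\{(\ell_*-\ell)_+,\omega\},\qquad
\chi(\ell)=\frac1{\ell-\ell_*}\min\left\{\Big(\frac{\ell-\ell_*}{96\omega}-1\Big)_+,1\right\},
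$$

with $\chi(\ell)=0$ for $\ell\le\ell_*$.

**Algorithm 1.** Choosing the tolerances, given $\vartheta_0$.

1. Transform the covariates linearly so that $\Sigma_0=I$ and $\mu_0=(\Delta_0,0,\dots,0)^\top$. Put $Y_i^\circ=(Y_i-\alpha_0-X_i^\top\beta_0)/\sigma_0$.
2. Project the vector of ones, $Y^\circ$ and the last $k$ covariate columns onto the orthogonal complement of the first column. Call the results $v^{1/2}u_1$, $Y$ and $X$, where $\|u_1\|=1$. Let $P$ project onto the columns of $X$.
3. Put $y=u_1^\top Y$, and let $u_2$ be the unit vector along $Y-yu_1$. Let $m_1\ge m_2$ be the eigenvalues of $M=(u_i^\top Pu_j)_{i,j\le2}$, and put $\ell_j=m_j/(1-m_j)$.
4. Let $\hat\tau$ be the coefficient of $u_1$ in the regression of $Y$ on $(u_1,X)$. Put $D=y-\hat\tau$ and
$$\eta=\tfrac1{32}J(y)\,1\{D<0\}\,\chi(\ell_1)\psi(\ell_2).$$
5. Obtain $B_1,\dots,B_K$ by orthonormalizing $1,x_1,\dots,x_K$, in that order, over the respondents. Solve (2) with $\delta_1=0$ and $\delta_j=\eta|B_j(0)|$ for $j\ge2$. Output $\sum_iw_i(Y_i-X_i^\top\beta_0)$.

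**Theorem 3.** *Under Assumption 1, the output of Algorithm 1 satisfies $R\le R_0$ at every parameter, and $R\le\{1-c(K/r)^{1/2}\}R_0$ throughout $\mathcal N_1(\vartheta_0)$.*

The weights balance exactly the direction in which imbalance is anticipated, and leave a fraction $\eta$ of the remaining imbalance. When $\beta_0=0$, the output is a weighted average of the outcomes themselves. The constants were chosen to keep the proof short, and they make the guaranteed gain far too small for routine use.

### 4.2 Large gains require losses elsewhere

The first bound in Theorem 1 is numerically informative. Take $K=23$ and $r=2500$, so that $\rho=0.01$. An estimator that is never worse than exact balance cannot reduce the root mean squared error by 12% throughout a ball of one standard error. An estimator that halves it throughout such a ball must raise the mean squared error by more than 12% somewhere else. Both statements hold however poor the overlap is.

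This does not contradict the simulations of Wang and Zubizarreta (2020), which use other data distributions. It does suggest reporting the largest loss of a tuning rule alongside its gains.

## 5 Summary and remarks

In the Gaussian linear model with $4\le K\le r/2$, we have found the order of the largest improvement on exact balance under a limit on losses. The order depends on $\varepsilon+K/r$ and on the size of the region where the gain is required. It does not depend on overlap. The attaining estimators are tailored to $\vartheta_0$: their protection against loss is global, but their gain is guaranteed only locally.

We have not determined the sharp constants or the answer for $K\le3$. Non-Gaussian covariates and a benchmark with nonnegative weights are natural next cases.

# Supplementary materials

## A Proof of Theorem 1

Fix $(\sigma,\mu,\Sigma)$ at their values under $\vartheta_0$, and put $V=\sigma^2(1+\Delta^2)/r$. The formula for $R_0$ gives

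$$
1/4\le1-\rho\le V/R_0\le1. \tag{3}
$$

Consider the line

$$
\alpha_t=\alpha_0+tV^{1/2},\qquad\beta_t=\beta_0-tV^{1/2}\Sigma^{-1}\mu/(1+\Delta^2).
$$

Along it, the conditional mean of $Y_i$ changes by $t\sigma\xi_i/\sqrt r$, where $\xi_i=(1-\Delta Z_i)/(1+\Delta^2)^{1/2}$ and the $Z_i$ are independent standard normal. Since $E\xi_i^2=1$, the Fisher information for $t$ is one, and $|t|\le L$ gives a point of $\mathcal N_L(\vartheta_0)$.

Let $\hat Y$ satisfy the risk constraint. Put $b(t)=V^{-1/2}E_t(\hat Y-\alpha_t)$ and $\kappa^2=(1+\varepsilon)R_0/V-1$. The information inequality gives

$$
b^2+(1+b')^2\le R/V\le1+\kappa^2 .
$$

Hence $2b'\le\kappa^2-b^2$ on the real line. A value below $-\kappa$ would make $b$ diverge in finite forward time, and a value above $\kappa$ would make it diverge in finite backward time. Therefore $|b|\le\kappa$. Also,

$$
1-R/R_0\le\rho+2(V/R_0)|b'(t)|. \tag{4}
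$$

By the mean value theorem, $|b'(t)|\le\kappa/L$ for some $|t|\le L$. Part 1 follows because

$$
(\kappa V/R_0)^2=(V/R_0)(1+\varepsilon-V/R_0)\le\varepsilon+\rho .
$$

Taking $b\equiv0$ in (4) gives the bound for unbiased estimators quoted in Section 1.2.

For part 2, let $I=r^{-1}\sum_i\xi_i^2$. Given the covariates, the $j$th derivative of the likelihood divided by the likelihood is $I^{j/2}\mathrm{He}_j(Z)$. Here $Z$ is standard normal and $\mathrm{He}_j$ is the Hermite polynomial, with mean zero and second moment $j!$. The Cauchy–Schwarz inequality and Fubini's theorem show that $b$ is smooth and that

$$
|b^{(j)}(t)|^2\le(1+\kappa^2)\,j!\,EI^j\qquad(j\ge2).
$$

Since $\xi_i^2\le1+Z_i^2$ and $E(\chi_r^2/r)^j\le3^j$ for $j\le r$, we have $EI^j\le4^j$ for $j\le r$. By (3), $1+\kappa^2\le6$ and $\kappa^2\le6z$.

Kolmogorov's (1949) inequality on the real line states that

$$
\|b'\|_\infty\le(\pi/2)\|b\|_\infty^{1-1/j}\|b^{(j)}\|_\infty^{1/j}.
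$$

Thus $\|b'\|_\infty\le Cz^{1/2-1/(2j)}j^{1/2}$. Take $j=1+\lceil\log(e/z)\rceil$, which is at most $r$ because $z\ge4/r$. Then (4) at $t=0$ proves part 2. ∎

## B A correction that never increases risk

### B.1 Reduction to a canonical model

Carry out steps 1 and 2 of Algorithm 1, and condition on the first covariate column. At any true parameter, the other columns are conditionally Gaussian, with means in the span of that column and the vector of ones. In orthonormal coordinates on the complement, we obtain

$$
Y\mid X\sim N_n(\tau u_1+X\beta,\sigma^2I),\qquad X-u_1\mu^\top\text{ has independent }N_k(0,\Sigma)\text{ rows}. \tag{5}
$$

Here $\tau=v^{1/2}(\alpha-\alpha_0)/\sigma_0$, and we reuse $\beta,\sigma,\mu,\Sigma$ for the induced parameters. We have $k\ge3$ and $n\ge2k+1$. The parameter $\vartheta_0$ becomes the *null*: $\tau=0$, $\beta=0$, $\mu=0$, $\sigma=1$ and $\Sigma=I$.

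By the Frisch–Waugh–Lovell theorem, exact balance corresponds to $\hat\tau$, and balancing only the first covariate corresponds to $y$. In the basis of step 5, problem (2) separates by coordinates. As $0\le\eta\le1$, its solution is

$$
w_i=1/r+B_1(0)B_1(X_i)+(1-\eta)\sum_{j\ge2}B_j(0)B_j(X_i).
$$

Algorithm 1 therefore corresponds to $\hat\tau+\eta D$. Until Appendix D, $R$ and $R_0$ denote risks for estimating $\tau$ in (5).

Let $s$ be the residual sum of squares, with $\nu=n-k-1\ge\max(k,3n/7)$ degrees of freedom. Define

$$
a=u_1^\top(I-P)u_1,\quad A=\frac{1-a}a,\quad t=\sqrt a\,\hat\tau,\quad\zeta=\frac{u_1^\top PY}{\sqrt{1-a}},\quad q=\|PY\|^2-\zeta^2 .
$$

Given $X$, the variables $t\sim N(\sqrt a\,\tau,\sigma^2)$, $PY$ and $s\sim\sigma^2\chi^2_\nu$ are independent. Moreover,

$$
y=\sqrt{1-a}\,\zeta+\sqrt a\,t,\qquad D=\sqrt A\,(\sqrt a\,\zeta-\sqrt{1-a}\,t). \tag{6}
$$

So $y,D,q,s$ are also conditionally independent, and $y$ and $D$ are normal with variances $\sigma^2$ and $\sigma^2A$.

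In the basis $(u_1,Y-\hat\tau u_1)$, the quadratic form $I-P$ has matrix $\mathrm{diag}(a,s)$. The form $P$ has diagonal entries $1-a$ and $q+D^2/(1-a)$, and off-diagonal entry $D$. Hence $\ell_1,\ell_2$ are the eigenvalues of the symmetric matrix $W$ with

$$
W_{11}=A,\qquad W_{12}=D/\sqrt{as},\qquad W_{22}=q/s+W_{12}^2/A. \tag{7}
$$

They are almost surely distinct. Put $H=W_{12}^2/(\ell_1-\ell_2)$. The spectral decomposition of $W$ gives $H\le A\le\ell_1$. We also have

$$
AD\,\partial_D\log\ell_1=-AD\,\partial_D\log\ell_2=2H,\qquad-1\le s\,\partial_s\log\ell_j\le0. \tag{8}
$$

The identities follow by differentiating the trace of $W$ and its determinant $Aq/s$. The inequalities follow from the min–max formula for the two quadratic forms.

Finally, $D=\|Y-yu_1\|M_{12}/a$ and $as=\|Y-yu_1\|^2\det(I-M)$. If $\theta$ is the angle of the leading eigenvector of $M$, these give

$$
H=(m_1-m_2)\cos^2\theta\,\sin^2\theta/a^2. \tag{9}
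$$

They also show that $\theta$ determines the sign of $D$.

### B.2 The smaller canonical correlation

The monotonicity used next is of a kind familiar from multivariate analysis of variance (Perlman and Olkin, 1980). We give a direct proof.

**Lemma 1.** *At every parameter of (5), conditionally on $(Y,\ell_1,\theta)$ with $\ell_1>\ell_*$,*

$$
E\{4H\ell_2\psi'(\ell_2)\}\le-E\left[H\psi(\ell_2)\left\{2(k-1)-2(n+2)m_2-\frac{8\ell_2}{\ell_1-\ell_2}\right\}\right].
$$

*Proof.* Given $Y$, the rows of $X$ are independent Gaussian with a common nonsingular covariance. Their mean matrix is $U\Theta$, where $U=(u_1,u_2)$. Right multiplication of $X$ by an invertible matrix leaves $P$ unchanged, so we may take the covariance to be $I$.

Write $X=OT$ with $T=(X^\top X)^{1/2}$, and $U^\top O=M^{1/2}S$. When $\Theta=0$, the frame $O$ is uniform and independent of $T$. The matrix $S$ is then uniform among $2\times k$ matrices with orthonormal rows, and independent of $(M,T)$. Also, $M$ has the matrix beta density (Muirhead, 1982, Section 3.3), proportional to

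$$
\det(M)^{(k-3)/2}\det(I-M)^{(n-k-3)/2}.
$$

For general $\Theta$, this density is multiplied by a constant times $\Phi(M^{1/2})$, where

$$
\Phi(F)=E_{\Theta=0}\exp\operatorname{tr}(\Theta^\top FST).
$$

The function $\Phi$ is convex and is unchanged when $F$ is multiplied on the right by an orthogonal matrix. Let $O_\theta$ be the eigenvector matrix of $M$. Then $x\mapsto\Phi\{O_\theta\,\mathrm{diag}(\sqrt{m_1},x)\}$ is even and convex. Hence $\Phi(M^{1/2})$ is nondecreasing in $m_2$ at fixed $(m_1,\theta)$. So is $a^{-2}=(1-M_{11})^{-2}$.

Passing to eigenvalues contributes the Jacobian $m_1-m_2$. By (9), $H$ times the conditional density of $\ell_2$ therefore equals $p(\ell)\Lambda(\ell)$, where $\Lambda\ge0$ is nondecreasing and

$$
p(\ell)=\ell^{(k-3)/2}(1+\ell)^{-(n+2)/2}(\ell_1-\ell)^2 .
$$

The function $\ell p\psi$ is nonnegative and vanishes at $0$ and $\ell_*$. Integration by parts gives $\int_0^{\ell_*}(\ell p\psi)'\Lambda\le0$. Expanding the derivative proves the lemma. ∎

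### B.3 The risk inequality

Say that an estimator has *margin $G$ at level $\varepsilon$* if $G$ is a nonnegative statistic and

$$
R\le(1+\varepsilon)R_0-\sigma^2EG
$$

at every parameter of (5). In the next lemma the margin comes from the increasing multiplier $J$, a device in the spirit of Baranchik (1970).

**Lemma 2.** *The estimator $\hat\tau+\eta D$ has margin $G=\frac1{16}J'(y)(-D)_+\chi(\ell_1)\psi(\ell_2)$ at level zero.*

*Proof.* Given $X$, we have $\hat\tau-\tau=(y-Ey)-(D-ED)$. Apply Stein's (1981) identity in $y$ and $D$. Apply also the chi-squared identity $E\{sf(s)\}=\sigma^2E\{\nu f+2sf'\}$ (Efron and Morris, 1976) to $f=\eta^2/s$. This gives $R-R_0=\sigma^2E(-G+T_1+T_2)$, where

$$
T_1=-2A\,\partial_D(D\eta),\qquad T_2=\frac{D^2\eta}{s}\{(\nu-2)\eta+4s\,\partial_s\eta\}.
$$

The identities apply because $D\eta$ is locally Lipschitz, $\nu\ge3$, and $T_1,T_2$ are bounded. Boundedness follows from (8), from $H\le A\le\ell_1$, and from the boundedness of $\ell\chi(\ell)$ and $\ell^2\chi'(\ell)$.

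Write $\eta=\bar\eta\,\psi(\ell_2)$, where $\bar\eta$ depends only on $(Y,\ell_1,\theta)$. Put $d_1=\ell_1-\ell_*$ and $d_2=\ell_*-\ell_2$. Only the region $d_1\ge96\omega$, $d_2\ge0$ contributes. Since $\ell_*\le2k/n\le1$, in this region

$$
\ell_*/d_1\le\sqrt k/48,\quad\chi\le1/d_1,\quad\chi'\ge-\chi/d_1,\quad\psi\le\min(d_1,d_2),\quad d_2|\psi'|\le\psi .
$$

By (8) and $H\le A$,

$$
T_1\le\bar\eta H\{(2+4\ell_*/d_1)\psi+4\ell_2\psi'\}.
$$

Apply Lemma 1, using $\ell_2/(\ell_1-\ell_2)\le\ell_*/d_1$. With $m_*=k_*/(n+2)=\ell_*/(1+\ell_*)$, we obtain

$$
ET_1\le-E\big[\bar\eta H\psi\{\sqrt k/4+2(n+2)(m_*-m_2)\}\big]\le-E\big[\bar\eta H\psi\,(1/4+nd_2/2)\big].
$$

The last step uses $m_*-m_2\ge d_2/4$.

For $T_2$, note that $D^2\eta/s=aH(d_1+d_2)\eta\le Hd_2/16$. By (8), $s\,\partial_s\eta\le\bar\eta(\psi\ell_1/d_1+\ell_2|\psi'|)$. Since $\nu+2+\sqrt k/12\le n$,

$$
T_2\le\bar\eta H\psi\,(nd_2/16+1/4).
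$$

Thus $E(T_1+T_2)\le0$. ∎

### B.4 The size of the margin

**Lemma 3.** *Let $0\le\varepsilon\le1/2$ and $\bar z=\max(\varepsilon,k/n)$. There are an estimator with margin $G$ at level $\varepsilon$, and an event $\mathcal E$ determined by $(X,PY)$ with null probability at least $c$, such that*

$$
G\ge\frac{\lambda}{1+t^2}\quad\text{on }\ \mathcal E\cap\{|t|\le\tfrac14\bar z^{-1/2},\ |s-\nu|\le\sqrt\nu\}. \tag{10}
$$

*Here $\lambda=c_0\bar z^{1/2}$ for an absolute constant $c_0\in(0,1]$. If $\varepsilon\le k/n$, the estimator is that of Lemma 2.*

*Proof.* If $\varepsilon>k/n$, use $\hat\tau-(\varepsilon s/\nu)^{1/2}J(t)$. Stein's identity, $a\le1$ and $\sigma^2\le R_0$ give the margin $2(\varepsilon s/\nu)^{1/2}J'(t)$. Then (10) holds with $\mathcal E$ the whole sample space.

Now let $\varepsilon\le k/n$. Under the null, $A$, $q$ and $\zeta$ are independent, with $q\sim\chi^2_{k-1}$ and $\zeta\sim N(0,1)$. The variable $A$ is distributed as a ratio $\chi^2_k/\chi^2_{\nu+1}$ of independent variables. Define

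$$
\mathcal E=\left\{\frac{\ell_*}4\le A\le\ell_*-\frac\omega{16},\quad400\le\frac{q-k}{\sqrt k}\le401,\quad-2\le\zeta\le-1\right\}.
$$

The condition on $A$ holds if the numerator lies in $[k_*/2,\,k_*-\sqrt k/8]$ and the denominator lies in $[d,2d]$, where $d=n+2-k_*=\nu+5+\sqrt k/4$. Each interval used has positive probability for all $\nu\ge k\ge3$. By the central limit theorem, these probabilities stay bounded below as the degrees of freedom grow. Hence $\mathcal E$ has null probability at least $c$.

On the event in (10), we have $a\ge1/2$ and $ck/n\le A\le2k/n$. By (6),

$$
-3\le D/\sqrt A\le-1/3,\qquad|y|\le2+|t|.
$$

It follows that $|W_{12}|+W_{12}^2/A\le C\omega$. Direct calculation gives $0\le k/\nu-\ell_*\le C\omega$. Since $k|s-\nu|/\nu\le\sqrt k$, we also have $199\omega\le q/s-k/\nu\le C\omega$.

By (7), $\ell_2\le A$ and $q/s\le\ell_1\le\max(W_{11},W_{22})+|W_{12}|$. Therefore $\psi(\ell_2)\ge\omega/16$ and $192\omega\le\ell_1-\ell_*\le C\omega$, so that $\chi(\ell_1)\psi(\ell_2)\ge c$. Finally, $-D\ge c(k/n)^{1/2}$ and $J'(y)\ge c/(1+t^2)$. Substitution in Lemma 2 proves (10). ∎

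## C Concentrating the gain

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and write $\phi=\phi_1$. The next construction adapts the Fejér kernel.

**Lemma 4.** *For each odd $N\ge3$ there is a function $f$, supported in $[-\sqrt N,\sqrt N]$, such that*

1. *$\int f=1$ and $|f|\le e^{CN}$;*
2. *$f*\phi_\sigma\ge0$ everywhere whenever $\sigma^2\ge1-1/N$;*
3. *$(f*\phi)(x)\ge c\sqrt N$ for $|x|\le N^{-1/2}$.*

*Proof.* Let $Q(x)=\mathsf T_N(x)/(Nx)$, where $\mathsf T_N$ is the Chebyshev polynomial. Since $N$ is odd, $Q$ is a polynomial and $|Q(\sin u)|=|\sin Nu|/(N|\sin u|)$. Thus $|Q(x)|\le\min\{1,1/(N|x|)\}$ for $|x|\le1$, and $|Q(x)|\ge2/\pi$ for $|x|\le1/N$. For $|x|\ge1$, we have $|Q(x)|\le(2|x|)^N/N$. By the Chebyshev recursion, the absolute coefficients of $Q$ sum to at most $3^N$.

Put $\gamma=1/(4\sqrt N)$ and $F(x)=Q(\sinh\gamma x)^2\phi(x)$. Where $|\sinh\gamma x|\le1$, we have $F(x)\le\min\{1,16/(Nx^2)\}$. Elsewhere $|x|\ge3\sqrt N$, and

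$$
F(x)\le N^{-2}e^{\sqrt N|x|/2}\phi(x)\le N^{-2}e^{x^2/4}\phi(x).
$$

Also $F\ge c$ on $|x|\le2/\sqrt N$. Hence $\int F$ lies between $c/\sqrt N$ and $C/\sqrt N$. The probability density $\bar F=F/\int F$ is at least $c\sqrt N$ on $|x|\le2/\sqrt N$.

Expand $Q(\sinh\gamma x)^2=\sum_{|i|\le2N}a_ie^{i\gamma x}$, where the index $i$ is an integer and $\sum|a_i|\le9^N$. Since

$$
e^{i\gamma x}\phi(x)=e^{i^2\gamma^2/2}\phi(x-i\gamma),
$$

we can write $\bar F=\Pi*\phi$. The signed measure $\Pi$ has total mass one, support in $[-\sqrt N/2,\sqrt N/2]$, and total variation at most $e^{CN}$.

Dilate $\Pi$ by $\sigma_1=(1-1/N)^{1/2}$, and convolve it with the uniform density on $[-1/(2\sqrt N),1/(2\sqrt N)]$. The result $f$ has the required support and satisfies part 1.

For $\sigma\ge\sigma_1$, $f*\phi_\sigma$ is the density of $\sigma_1U_1+U_2+U_3$. The three variables are independent, $U_1$ has density $\bar F$, $U_2$ has the uniform density above, and $U_3\sim N(0,\sigma^2-\sigma_1^2)$. This proves part 2. When $\sigma=1$, the event $|U_2+U_3|\le1/(2\sqrt N)$ has probability at least $c$. Since $2\sigma_1>3/2$, part 3 follows. ∎

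**Lemma 5.** *There is an absolute constant $C_*$ with the following property. In the setting of Lemma 3, let $N\ge3$ be odd with $\bar z\le e^{-C_*N}$. Then some estimator satisfies $R\le(1+\varepsilon)R_0$ at every parameter, and*

$$
R\le(1+\varepsilon)R_0-c(\bar zN)^{1/2}\Pr(\mathcal E)\qquad\text{if }\sigma=1\text{ and }|\tau|\le N^{-1/2}.
$$

*Proof.* Let $j$ be the probability density proportional to $(1+t^2)^{-1}$ on $[-\sqrt N,\sqrt N]$, so that $j(t)\le(1+t^2)^{-1}$. With $f$ from Lemma 4, put $h(t)=\int_{-\infty}^t(f-j)$. This function is Lipschitz and vanishes outside the same interval. We have $|f|\le Bj$ and $h^2\le Bj$ for some $B=e^{CN}\ge1$.

Since $\nu\ge1/\bar z$, a large enough $C_*$ ensures that

$$
\sqrt N\le\tfrac14\bar z^{-1/2},\qquad\lambda B\le1,\qquad\log B+3/2\le(\sqrt\nu/2-1)/N. \tag{11}
$$

Let $I_-=[\nu-\sqrt\nu,\nu)$, $I_+=[\nu,\nu+\sqrt\nu)$ and $p_\pm=\Pr(s\in I_\pm)$. Our estimator is the average of the one in Lemma 3 and

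$$
\hat\tau-\frac\lambda4\sqrt a\;1_{\mathcal E}\,1\{s\in I_+\}\,h(t).
$$

Convexity of the loss, inequality (10), Stein's identity in $t$, and independence of $s$ give

$$
2\{(1+\varepsilon)R_0-R\}\ge\lambda\sigma^2E\left[1_{\mathcal E}\left\{p_-j(t)+p_+\left(\frac{j(t)+f(t)}2-\frac{\lambda h(t)^2}{16\sigma^2}\right)\right\}\right]. \tag{12}
$$

By (11), $\lambda h^2\le j$. We show that the right side of (12) is always nonnegative.

Suppose first that $\sigma^2\ge1-1/N$. The expression in braces is at least $p_+f(t)/2$. Given $(X,PY)$, the mean of $f(t)$ is $(f*\phi_\sigma)(\sqrt a\,\tau)$, which is nonnegative by Lemma 4. If $\sigma=1$ and $|\tau|\le N^{-1/2}$, this mean is at least $c\sqrt N$, and $p_+\ge c$. This gives the stated gain.

Suppose next that $\sigma^2<1-1/N$. The expression in braces is at least $j(t)(p_--p_+B/\sigma^2)$. Put $x=\sigma^{-2}-1\ge1/N$. For $u\in I_-$, the ratio of the density of $s$ at $u+\sqrt\nu$ to its density at $u$ is

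$$
(1+\sqrt\nu/u)^{\nu/2-1}e^{-\sqrt\nu/(2\sigma^2)}\le e^{3/2-x\sqrt\nu/2},
$$

because $\nu/u\le1+3/\sqrt\nu$. Using $\sigma^{-2}\le e^x$ and (11), we obtain $p_+B/\sigma^2\le p_-$. The integrand in (12) is therefore nonnegative. ∎

## D Proofs of Theorems 2 and 3

First consider parameters of (5) with

$$
\sigma=1,\quad\mu=0,\quad\Sigma=I,\quad|\tau|\le2L,\quad n\|\beta\|^2\le1. \tag{13}
$$

The Kullback–Leibler divergence of the null law from such a law is $(\tau^2+n\|\beta\|^2)/2\le5/2$. By the data processing inequality, an event with null probability $p$ has probability at least $\exp\{-(5/2+\log2)/p\}$ under (13).

Put $N_0=\min\{1/(4L^2),\,C_*^{-1}\log(1/\bar z)\}$. If $N_0\ge3$, use Lemma 5 with the largest odd $N\le N_0$, so that $N\ge N_0/2$.

If $N_0<3$, use the estimator of Lemma 3. In this case $\min\{L^{-1},\log^{1/2}(e/\bar z)\}\le C$. The event $\mathcal E\cap\{|t|\le1/4,\,|s-\nu|\le\sqrt\nu\}$ has probability at least $c$ under the null, and hence under (13). By (10), $EG\ge c\bar z^{1/2}$.

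In either case the estimator satisfies $R\le(1+\varepsilon)R_0$ everywhere. Under (13), it satisfies

$$
R\le(1+\varepsilon)R_0-c\,g(\bar z),\qquad g(x)=x^{1/2}\min\{L^{-1},\log^{1/2}(e/x)\}. \tag{14}
$$

We now return to the original problem, standardized by step 1 of Algorithm 1. Its risk is the expectation of $v^{-1}$ times the canonical risk, so the global constraint is preserved.

On $\mathcal N_L(\vartheta_0)$ we have $r\{(\alpha+\Delta\beta_1)^2+\|\beta\|^2\}\le L^2$. Hence $r\|\beta\|^2\le1$ and $|\alpha|\le LV^{1/2}$, where $V=(1+\Delta^2)/r$. Moreover,

$$
Ev=E\min_x\sum_i(1-xX_{i1})^2\le r\min_xE(1-xX_{11})^2=1/V .
$$

By Markov's inequality, $v\le4/V$ with probability at least $3/4$. On that event $|\tau|=v^{1/2}|\alpha|\le2L$, so (13) holds. Combining (14) with $V\ge R_0/4$ from (3) gives

$$
1-R/R_0\ge c_1g(\bar z)-\varepsilon\quad\text{throughout }\mathcal N_L(\vartheta_0), \tag{15}
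$$

for an absolute constant $c_1>0$.

Apply this construction with $\varepsilon'=\min(\varepsilon,c_1^2/4)$ in place of $\varepsilon$, so that $\bar z=\max(\varepsilon',k/n)$. Then $\varepsilon'\le c_1g(\bar z)/2$ and $cz\le\bar z\le z$. Thus (15) gives a gain of at least $c\,g(z)$. This proves Theorem 2.

For $\varepsilon=0$ and $L=1$, we have $N_0<3$, so the estimator is that of Lemma 2. By Appendix B.1 it is the output of Algorithm 1. The global constraint and (15) then prove Theorem 3. ∎
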